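# Implicit Communication in LQG Control Systems with Noisy Observations: Exact Capacity Asymptotics at Small Control Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controller of a linear quadratic Gaussian (LQG) system can send a message to an observer of the plant by accepting a control loss $V$. When the two parties have different noisy observations, Chen and Gündüz gave a lower bound on the resulting capacity. We determine this capacity asymptotically as $V\to0$. The results cover vector plants with independent nondegenerate noises, a positive definite input cost, a detectable state cost, and a controller filter in steady state. The capacity is at most $\gamma V/2$ for every $V$ and is asymptotic to this bound, where $\gamma$ is given by a finite semidefinite program. The earlier lower bound can miss this slope by an arbitrarily large factor. We give a necessary and sufficient condition for separate design of control and coding to attain the slope. When that condition fails and $\gamma$ is a simple eigenvalue of an associated operator, we also find the second term of the capacity. It has order $V\log\log(1/V)/\log(1/V)$, and we identify its constant.

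**Index Terms.** Implicit communication, LQG control, capacity per unit cost, separation principle.

## I. Introduction

A vehicle or a robot can inform an onlooker through the way it moves. Such signaling competes with the task that the motion is meant to perform, so the permitted loss in control performance will often be small. A basic question is how much information one unit of this loss can buy.

Chen and Gündüz [1] formalized the trade-off for LQG systems. With noiseless observations, they showed that the plant reduces to a memoryless Gaussian channel, and that it is optimal to add a codeword to the usual control input. With different noisy observations at the controller and the receiver, they obtained a lower bound from stationary linear Gaussian policies, without a converse.

This paper treats the noisy setting, with arbitrary nonlinear and time-varying policies allowed. Let $C_{\rm no}(V)$ be its capacity. Under the regularity assumptions of Section III, the contributions are as follows.

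1. We prove that $C_{\rm no}(V)\le\gamma V/2$ for all $V$, and that $C_{\rm no}(V)/V\to\gamma/2$ as $V\to0$. A semidefinite program computes $\gamma$. Already for scalar plants, the ratio of the capacity to the lower bound of [1] is unbounded.

2. We show that adding a codeword to a message-independent control signal attains this slope exactly when $\gamma$ equals $\gamma_-$, the peak over frequency of the closed-loop gain-to-noise ratio.

3. If $\gamma>\gamma_-$ and $\gamma$ is a simple eigenvalue, we prove, with an explicit $\sigma^2$, that
$$C_{\rm no}(V)=\frac\gamma2V-\Big(\frac{\sigma^2}{4}+o(1)\Big)\frac{V\log\log(1/V)}{\log(1/V)}.$$

The policy behind these results differs from the noiseless optimum. The controller usually applies the LQG input unchanged. It adds a strong pulse only when its codeword asks for one and its measurements show that the noise is already pushing the receiver's statistic in the same direction.

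Section II discusses earlier work, and Section III sets up the model. Section IV gives the slope and the achievability proof. Section V states the results on separation and on the second term. Section VI contains the converse proofs, and Section VII concludes.

### A. Notations

Logarithms are natural. Mutual information and relative entropy are $\mathcal I(\cdot;\cdot)$ and $D(\cdot\|\cdot)$. For vector sequences indexed by $\mathbb Z$, we use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the usual inner product and norm. The sequence $\phi$ delayed by $t$ steps is $\phi^{(t)}$, and $o^t$ denotes the history of a process up to time $t$. Constants $c,C>0$ and $\lambda\in(0,1)$ may change between occurrences, but do not depend on $V$ or on the blocklength. Throughout, $\ell=\log(1/V)$.

## II. Related Work

The noiseless problem was studied in [1] and, through directed information, by Charalambous, Kourtellaris and Tzortzis [2]. For a noisy measurement shared by both parties, Rips and Sabag [3] derived a convex upper bound and proved it tight for scalar systems. Jahangiri and Talebi [4] proved tightness for vector systems. In these models the encoder knows the channel output. With different measurements it has only noisy feedback. Li and Elia [5] gave an upper bound for additive Gaussian channels with noisy feedback.

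Capacity per unit cost was characterized for memoryless channels by Verdú [6]. The idea of transmitting only when known interference is unusually favorable is due to Liu and Viswanath [7]. Borade and Zheng [8] developed it for causally known i.i.d. states, and observed that causality costs nothing to first order for additive Gaussian interference. Our scheme uses their idea. In a plant with memory, a pulse extends over time and later measurements arrive too late to trigger it. The task here is to identify exactly which part of the noise can be exploited, and to prove matching converses.

Several tools have classical origins. Lemma 4 is a partial-observation relative of the entropy–energy relation for adapted drifts [9]. Step 2 of Section VI-C is a one-dimensional variant of the $L^1$-smoothing estimate for the Ornstein–Uhlenbeck semigroup [10]. The semidefinite program comes from the storage-function method of Willems [11].

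## III. System Model and Preliminaries

### A. LQG Control with Noisy Observations

The plant, the controller's observation and the receiver's observation are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad o_t=D_cx_t+q_t,\qquad z_t=D_rx_t+v_t.$$
The noises are mutually independent, white and Gaussian, with covariances $\Psi_w,\Psi_q,\Psi_v\succ0$. They are independent of $x_1\sim\mathcal N(0,\Psi_x)$. With $F\succeq0$, the cost is
$$J_n=\frac1n\mathbb E\Big[\sum_{t=1}^n(x_t^\top Fx_t+u_t^\top Gu_t)+x_{n+1}^\top Fx_{n+1}\Big].$$

**Standing assumptions.** As in [1], $(A,B)$ is controllable and $(A,D_c)$ is observable. We also assume that $G\succ0$ and that $(A,F)$ is detectable. The controller's Kalman filter starts in steady state, meaning that $\Psi_x$ is its stationary prediction error covariance. The matrix $D_r$ must be nonzero but need not be invertible.

Let $\Gamma$ be the stabilizing solution of
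$$\Gamma=F+A^\top\Gamma A-K^\top MK,\qquad M=G+B^\top\Gamma B,\qquad K=M^{-1}B^\top\Gamma A.$$
Let $\check x_t$ be the controller's filtered estimate, $L_c$ its filter gain, and $e_t=x_t-\check x_t$. Let $\nu_t\sim\mathcal N(0,I)$ be its normalized innovations. Neither $e_t$ nor $\nu_t$ depends on the inputs. The optimal average cost is attained by $u_t=-K\check x_t$ and equals
$$J^{**}=\operatorname{Tr}(\Gamma\Psi_w)+\mathbb E|M^{1/2}Ke_t|^2.$$

### B. The Implicit Channel

A code of rate $R$ has a uniform message $m\in\{1,\dots,\lceil e^{nR}\rceil\}$, inputs $u_t(m,o^t)$, and a decoder that observes $z^{n+1}$. The capacity $C_{\rm no}(V)$ is the supremum of rates attainable with vanishing error probability and $\limsup_nJ_n\le J^{**}+V$.

Every policy can be written as
$$u_t=-K\check x_t+M^{-1/2}s_t,$$
where $s_t$ is an arbitrary function of $(m,\nu_1,\dots,\nu_t)$. We set $s_t=0$ outside $1\le t\le n$. As in [1], the extended state $\rho_t=(x_t,e_t)$ satisfies
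$$\rho_{t+1}=A_\rho\rho_t+B_\rho s_t+\bar w_t,\qquad z_t=D_\rho\rho_t+v_t,\tag{1}$$
where $D_\rho=[D_r\ \ 0]$ and
$$A_\rho=\begin{bmatrix}A-BK&BK\\0&(I-L_cD_c)A\end{bmatrix},\quad B_\rho=\begin{bmatrix}BM^{-1/2}\\0\end{bmatrix},\quad \bar w_t=\begin{bmatrix}w_t\\(I-L_cD_c)w_t-L_cq_{t+1}\end{bmatrix}.$$
The matrix $A_\rho$ is stable. Write $\Psi_\rho=\operatorname{Cov}(\bar w_t)$.

Let $(Z_t,\nu_t)_{t\in\mathbb Z}$ be the stationary receiver output and controller innovations when $s=0$. Define the stationary channel
$$Y=Z+Hs,\qquad (Hs)_t=\sum_{j<t}D_\rho A_\rho^{t-1-j}B_\rho s_j.$$
Let $\chi$ be the controller's prediction of $x_1$ in the stationary system. Subtracting $\chi$ from the stationary state at time 1 produces the actual system. Thus we may take
$$z_t=Y_t-D_r(A-BK)^{t-1}\chi\quad(t\ge1),\tag{2}$$
with $\chi$ independent of the message and of the actual states and noises.

**Lemma 1.** *Every policy satisfies $J_n\le J^{**}+\mathbb E\|s\|^2/n+O(1/n)$. Conversely, suppose a sequence of codes achieves rate $R$ with loss $V$. After its last $\lfloor\sqrt n\rfloor$ signals $s_t$ are set to zero,*
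$$\mathbb E\|s\|^2\le nV+o(n),\qquad \mathcal I(m;Y)\ge nR-o(n).$$

*Proof.* See Appendix A.1. ∎

Let $\Sigma$ be the covariance operator of the sequence $Z$, and let $\Xi_j=\operatorname{Cov}(Z,\nu_j)$. For $t\in\mathbb Z\cup\{\pm\infty\}$, put
$$\Sigma_t=\Sigma-\sum_{j\le t}\Xi_j\Xi_j^\top,\qquad \Lambda_t=H^\top\Sigma_t^{-1}H.$$
Thus $\Sigma_t$ is the covariance of the entire sequence $Z$ given $\nu^t$. The receiver's own noise ensures that $\Sigma_t\succeq cI$.

Call an operator *local* if its $(i,j)$ block is $O(\lambda^{|i-j|})$. Products of local operators are local. By Jaffard's theorem [12], so is the inverse of a local operator that is boundedly invertible on square-summable sequences. Since $A_\rho$ is stable, $H$, $(\Xi_j)_j$, $\Sigma_t$ and $\Sigma_t^{-1}$ are all local.

## IV. Capacity per Unit Control Loss

### A. Capacity

Define
$$\gamma=\sup\{\langle\phi,\Lambda_0\phi\rangle:\ \|\phi\|=1,\ \phi_t=0\text{ for }t<0\}.\tag{3}$$
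This is the best signal-to-noise ratio of a unit-cost pulse, after removing the noise that the controller can predict when the pulse begins.

Put $\gamma_-=\|\Lambda_{-\infty}\|$ and $\gamma_+=\|\Lambda_{+\infty}\|$. These correspond to no knowledge and to noncausal knowledge of $\nu$. The operators $\Lambda_t$ increase with $t$, $\Lambda_{-\infty}$ is shift invariant, and $H\ne0$. Hence $0<\gamma_-\le\gamma\le\gamma_+<\infty$.

**Theorem 1.** *Under the standing assumptions, $C_{\rm no}(V)\le\gamma V/2$ for every $V\ge0$, and*
$$\lim_{V\downarrow0}\frac{C_{\rm no}(V)}V=\frac\gamma2.$$

Achievability is proved in Section IV-B and the converse in Section VI-A.

To compute $\gamma$, let $\tilde\Sigma$ be the steady-state filtering error covariance of a Kalman filter that knows the inputs and uses both sensors. Put
$$\Upsilon=\begin{bmatrix}\tilde\Sigma&\tilde\Sigma\\\tilde\Sigma&\tilde\Sigma\end{bmatrix}.$$

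**Proposition 1.** *The number $1/\gamma$ is the supremum of $\alpha\ge0$ for which some symmetric matrix $X\preceq\Upsilon$ satisfies*
$$\begin{bmatrix}\Pi-X&\Pi D_\rho^\top\\D_\rho\Pi&D_\rho\Pi D_\rho^\top+\Psi_v\end{bmatrix}\succeq0,\qquad \Pi=A_\rho XA_\rho^\top+\Psi_\rho-\alpha B_\rho B_\rho^\top.\tag{4}$$

*Proof.* See Appendix A.2. ∎

### B. Achievability Proof

We prove an estimate that is also sharp enough for Section V. Finitely supported pulses approach the supremum in (3), so it implies the achievability part of Theorem 1.

**Lemma 2.** *Let $\phi$ be an exponentially decaying unit sequence supported on $t\ge0$, with $g=\langle\phi,\Lambda_0\phi\rangle>0$. Put $y=\Sigma_0^{-1}H\phi$ and $\sigma^2=\langle y,\Sigma y\rangle$. As $V\to0$,*
$$C_{\rm no}(V)\ge\frac g2V-\Big(\frac{\sigma^2}4+o(1)\Big)\frac{V\log\ell}{\ell}.$$

*Proof.* Fix $\delta\in(0,1)$ and set
$$a^2=2(1-\delta)\ell/\sigma^2,\qquad \tau=\lceil\ell\rceil,\qquad\kappa=\sigma^2-g\ge0.$$
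We first describe a stationary scheme with slots at times $i\tau$. Decompose
$$\langle y^{(i\tau)},Z\rangle=S_i+N_i,$$
where $S_i$ is the conditional mean given $\nu^{i\tau}$. Then $S_i\sim\mathcal N(0,\kappa)$ and $N_i\sim\mathcal N(0,g)$ are independent. For small $V$,
$$p:=\mathbb P(S_i\ge\kappa a)\ge ca^{-1}e^{-\kappa a^2/2}.$$
Define $\beta$ by $\beta pa^2=\tau V(1-1/\ell)$. The bound on $p$ gives $\beta\to0$.

Draw codewords with i.i.d. Bernoulli($\beta$) symbols $c_i$, and transmit
$$s=a\sum_ib_i\phi^{(i\tau)},\qquad b_i=c_i\mathbf 1\{S_i\ge\kappa a\}.$$
The mean power is at most $\beta pa^2(1+O(\lambda^\tau))/\tau<V$. The receiver computes
$$T_i=\langle y^{(i\tau)},Y\rangle=S_i+N_i+gab_i+\varepsilon_i.$$
By locality, the contribution of the other pulses satisfies $|\varepsilon_i|\le Ca\lambda^\tau\le1/a$.

Use the decoding score
$$\iota(c,T)=\log\frac{1+c\psi(T)}{1+\beta\psi(T)},\qquad\psi(T)=p\,e^{aT-\sigma^2a^2/2}.$$
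For an independent wrong codeword, the exponential of the total score has mean one. For the correct codeword, $(c_i,T_i)$ is stationary and ergodic. Markov's inequality and the union bound show that threshold decoding achieves every rate below $\mathbb E\iota(c_i,T_i)/\tau$.

For the numerator of the score,
$$\mathbb E\log(1+c_i\psi)\ge\mathbb E[b_i\log\psi]\ge\beta p\Big(\log p+\frac{\sigma^2a^2}2-1\Big)\ge\beta p\Big(\frac{ga^2}2-\log a-C\Big).$$

For the denominator, the event $b_i=0$ contributes at most $\beta\mathbb E[\psi\mathbf 1\{b_i=0\}]\le e\beta p$. On $b_i=1$, since $\log(\beta p)=-\ell+O(1)$,
$$\log(\beta\psi)\le C-\delta\ell+aW,\qquad W=S_i-\kappa a+N_i.$$
The second moment of $W$ given $b_i=1$ is bounded, and $(aW-\delta\ell)_+\le a^2W^2/(4\delta\ell)$. This event therefore also contributes $O(\beta p)$. Consequently,
$$\frac{\mathbb E\iota}{\tau}\ge V\Big(\frac g2-\frac{\sigma^2\log\ell}{4(1-\delta)\ell}-O(1/\ell)\Big).$$

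To implement the scheme, fix $V$ and let $n\to\infty$. Use only slots in $[\sqrt n,n-\sqrt n]$, truncate all filters to $[1,n]$, and replace $Y$ by $z$. The omitted filter tails and the transient in (2) are exponentially small in $\sqrt n$. Each $S_i$ has a bounded density or is identically zero. Hence, with probability tending to one, no $b_i$ changes and the total change in the $T_i$ is $O(1)$. The score is Lipschitz in $T$, so the rate is unaffected.

The limiting mean power remains strictly below $V$. Markov's inequality then yields deterministic codebooks with power at most $V$ and vanishing error probability. Apply Lemma 1 and let $\delta\to0$. ∎

## V. Separation and the Second-Order Term

### A. The Separation Principle

Call a policy *separated* if $s_t$ is the sum of a function of $m$ and a function of $(\nu_1,\dots,\nu_t)$. This class contains every policy that adds a codeword to a linear function of $o^t$, including dynamic and time-varying controllers. Let $C_{\rm sep}(V)$ be the capacity within this class.

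**Theorem 2.** *Under the standing assumptions, for every $V\ge0$,*
$$C_{\rm sep}(V)\le\frac{\gamma_+}{\gamma_++\gamma-\gamma_-}\cdot\frac{\gamma V}2.$$
*Moreover, $C_{\rm sep}(V)/C_{\rm no}(V)\to1$ as $V\downarrow0$ if and only if $\gamma=\gamma_-$.*

*Proof.* See Section VI-B. ∎

### B. The Second-Order Term

Let $\Lambda$ be the compression of $\Lambda_0$ to sequences supported on $t\ge0$, so that $\gamma=\|\Lambda\|$.

**Lemma 3.** *If $\gamma>\gamma_-$, then $\gamma$ is an isolated eigenvalue of $\Lambda$, and its eigenvectors decay exponentially. If it is also simple, with unit eigenvector $\phi$, then $\Xi_0^\top\Sigma_0^{-1}H\phi\ne0$.*

*Proof.* See Appendix B.1. ∎

**Theorem 3.** *In addition to the standing assumptions, suppose that $\gamma>\gamma_-$ and that $\gamma$ is a simple eigenvalue of $\Lambda$, with unit eigenvector $\phi$. Put $y=\Sigma_0^{-1}H\phi$ and $\sigma^2=\langle y,\Sigma y\rangle$. As $V\downarrow0$,*
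$$C_{\rm no}(V)=\frac\gamma2V-\Big(\frac{\sigma^2}4+o(1)\Big)\frac{V\log\log(1/V)}{\log(1/V)}.$$

Achievability follows from Lemmas 2 and 3. The converse is in Section VI-C.

The scheme explains the constant. A pulse of amplitude $a$ loses about $\log a$ nats, because a Gaussian variable conditioned to exceed a high threshold concentrates just above it. The receiver can tell pulses from noise peaks at lower cost than this only up to a point: amplitudes beyond $a^2\approx2\ell/\sigma^2$ waste energy. The converse shows that every nearly optimal policy is subject to both effects.

The following example satisfies the hypotheses of Theorem 3. It also compares the capacity with the lower bound $C_{\text{no-lb}}$ of [1, Theorem 3].

**Proposition 2.** *Consider the scalar system with $A=2$ and $B=D_c=D_r=F=G=\Psi_w=\Psi_v=1$. If $\Psi_q>96$, then $\gamma>\gamma_-$, the eigenvalue $\gamma$ is simple, and*
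$$\liminf_{V\downarrow0}\frac{C_{\rm no}(V)}{C_{\text{no-lb}}(V)}\ge\frac{\Psi_q}{96}.$$

*Proof.* See Appendix B.2. ∎

## VI. Proofs

### A. Converse Proof of Theorem 1

Consider a policy with $\mathbb E\|s\|^2<\infty$, and let $\mathcal F_t$ be generated by $m$ and $(\nu_j)_{j\le t}$. Define the random sequences
$$\bar s=\mathbb E[s|m],\qquad\Delta_t=\mathbb E[s|\mathcal F_t]-\mathbb E[s|\mathcal F_{t-1}],\qquad R_t=Y-\mathbb E[Y|\mathcal F_t].$$
Causality implies that $\Delta_t$ vanishes before time $t$. Also,
$$\mathbb E\|s\|^2=\mathbb E\|\bar s\|^2+\sum_{t=1}^n\mathbb E\|\Delta_t\|^2,\qquad R_{t-1}=\Xi_t\nu_t+H\Delta_t+R_t.\tag{5}$$

Introduce the reference model in which $\nu\sim\mathcal N(0,I)$ and, given $\nu$, $R\sim\mathcal N(\Xi_t\nu,\Sigma_t)$. Its $R$-marginal is $\mathcal N(0,\Sigma_{t-1})$. Let $\mathsf q_t(\cdot|R)$ be its posterior, and put
$$\mathcal L_t=\mathbb E\,D\big(P_{\nu_t|R_{t-1},\mathcal F_{t-1}}\,\big\|\,\mathsf q_t(\cdot|R_{t-1})\big)\ge0.$$

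**Lemma 4.** *Every such policy satisfies*
$$\mathcal I(m;Y)+D(P_Y\|P_Z)+\sum_{t=1}^n\mathcal L_t\le\frac12\mathbb E\langle\bar s,\Lambda_{-\infty}\bar s\rangle+\frac12\sum_{t=1}^n\mathbb E\langle\Delta_t,\Lambda_t\Delta_t\rangle.\tag{6}$$

*Proof.* Let $P$ have square-summable mean $b$, and let $P^\circ$ be its centered version. The Cameron–Martin formula gives
$$D(P\|\mathcal N(0,\Sigma_t))=D(P^\circ\|\mathcal N(0,\Sigma_t))+\tfrac12\langle b,\Sigma_t^{-1}b\rangle.\tag{7}$$
The formula applies because $\Sigma_t$ is boundedly invertible. The laws below are those of Gaussian sequences plus shifts of finite expected energy, so the linear functionals involved are integrable.

Set $\mathcal D_t=\mathbb E D(P_{R_t|\mathcal F_t}\|\mathcal N(0,\Sigma_t))$, so that $\mathcal D_n=0$. Given $\mathcal F_{t-1}$, expand the divergence of $(\nu_t,R_{t-1})$ from the reference model in both orders. By (5) and (7),
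$$\mathcal D_{t-1}+\mathcal L_t=\mathcal D_t+\tfrac12\mathbb E\langle\Delta_t,\Lambda_t\Delta_t\rangle.\tag{8}$$
Next, (7) gives
$$\mathcal I(m;Y)+D(P_Y\|P_Z)=\mathbb E D(P_{Y|m}\|P_Z)=\tfrac12\mathbb E\langle\bar s,\Lambda_{-\infty}\bar s\rangle+\mathbb E D(P_{Y-H\bar s|m}\|P_Z).$$
Since $Y-H\bar s=\mathbb E[Z|\nu^0]+R_0$, convexity bounds the last term by $\mathcal D_0$. Summing (8) proves the lemma. ∎

By stationarity and the support of $\Delta_t$, we have $\langle\Delta_t,\Lambda_t\Delta_t\rangle\le\gamma\|\Delta_t\|^2$. Thus (5) and (6) imply
$$2\mathcal I(m;Y)\le\gamma\mathbb E\|s\|^2-(\gamma-\gamma_-)\mathbb E\|\bar s\|^2.\tag{9}$$
Lemma 1 now gives $C_{\rm no}(V)\le\gamma V/2$. ∎

### B. Proof of Theorem 2

For a separated policy, $s-\bar s$ is a function of $\nu$ alone. Given the whole sequence $\nu$, the output is therefore a known sequence plus $H\bar s$ plus Gaussian noise of covariance $\Sigma_{+\infty}$. Hence
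$$2\mathcal I(m;Y)\le2\mathcal I(m;Y|\nu)\le\gamma_+\mathbb E\|\bar s\|^2.$$
Use this to eliminate $\mathbb E\|\bar s\|^2$ from (9). The truncation in Lemma 1 preserves separation, so the stated bound follows. By Theorem 1, the ratio cannot tend to one if $\gamma>\gamma_-$.

For the other direction, repeat the proof of Lemma 2 with $\Sigma$ in place of $\Sigma_0$ and with $S_i=0$, so that $\kappa=0$ and $p=1$. The signal then depends only on $m$. Optimizing over finitely supported $\phi$ gives $\liminf C_{\rm sep}(V)/V\ge\gamma_-/2$. ∎

### C. Converse Proof of Theorem 3

We bound the terms $\mathcal L_t$ in (6) from below. Steps 1 and 2 show that nearly all the energy lies in rare pulses, each losing about $\frac12\log\ell$ nats. Steps 3 and 4 bound the amplitudes of these pulses.

For each small $V$, Lemma 1 provides $n\ge V^{-2}$ and a policy with
$$\mathbb E\|s\|^2\le n(V+V^2),\qquad\mathcal I(m;Y)\ge n(C_{\rm no}(V)-V^2).$$
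From now on, $t$ is uniform on $\{1,\dots,n\}$ and independent of everything else. Expectations include the average over $t$, and every conditioning includes $t$. Put $\mathcal L=\mathbb E\mathcal L_t$ and $a_t=\langle\Delta_t,\phi^{(t)}\rangle$.

By (6) and Lemma 2,
$$\mathcal L\le\frac\gamma2V-C_{\rm no}(V)+O(V^2)=O(V\log\ell/\ell).\tag{10}$$
Every other slack between (6) and the bound $\gamma n(V+V^2)/2$ is likewise $o(nV)$. Since $\gamma>\gamma_-$ and $\gamma$ is simple and isolated, it follows that
$$\mathbb Ea_t^2=V+o(V),\qquad\mathbb E\|\Delta_t-a_t\phi^{(t)}\|^2=o(V),\qquad D(P_Y\|P_Z)=o(nV).\tag{11}$$
It suffices to prove $\mathcal L\ge(\sigma^2/4-o(1))V\log\ell/\ell$.

Put $\mu_j=\Xi_{-j}^\top y$ for $j\ge0$. Then $\sigma^2=\gamma+\sum_{j\ge0}|\mu_j|^2$, and $\mu:=|\mu_0|>0$ by Lemma 3. We use three facts.

* The jointly convex function $d(a,b)=a\log(a/b)-a+b$ is at least $(a-b)^2/(2\max(a,b))$ and at least $a(\log(a/b)-1)_+$.
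* The entropy inequality states that $\mathbb E_Pg\le D(P\|Q)+\log\mathbb E_Qe^g$.
* For a fixed finite list $\psi$ of exponentially decaying sequences and fixed $k\ge1$, let
$$W=\big\langle\psi^{(t)},\,Z-\mathbb E[Z|\mathcal F_t]+H(s-\mathbb E[s|\mathcal F_{t-k}])\big\rangle,$$
and let $P^0$ be its Gaussian law when $s=0$. Then
$$\mathbb E D(P_{W|\mathcal F_t}\|P^0)=O(V).\tag{12}$$

To see (12), use convexity to condition on $m$ and all of $\nu$. The two laws become Gaussian with a common covariance, which is at least a constant multiple of the Gram matrix of $\psi$. Their means differ by a vector in the range of that matrix, with mean square at most $\mathbb E|\langle\psi^{(t)},Hs\rangle|^2=O(V)$.

**Step 1: Relating the amplitude to a rare event.** Put $\hat\mu=\mu_0/\mu$ and $\theta=\|\Sigma_t^{-1/2}\Xi_t\hat\mu\|>0$. Define
$$\xi=\hat\mu^\top\nu_t,\qquad N=\theta^{-1}\langle\Sigma_t^{-1}\Xi_t\hat\mu,\,H\Delta_t+R_t\rangle,\qquad T=\theta\xi+N.$$
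Let $\mathcal G$ be generated by $\mathcal F_{t-1}$ and $\nu_t-\xi\hat\mu$. Let $\mathsf Q$ be the law under which $\mathcal G$ is unchanged and $\xi,N$ are independent standard Gaussians, independent of $\mathcal G$. Let $p$ be the density of the true law of $(\mathcal G,\xi,N)$ relative to $\mathsf Q$, and put $f=\mathbb E_{\mathsf Q}[p|\mathcal G,T]$. Then
$$\mathbb E_{\mathsf Q}[p|\mathcal F_t]=1,\qquad\mathbb E_{\mathsf Q}d(f,1)=O(V),\qquad\mathbb E_{\mathsf Q}d(p,f)\le\mathcal L.\tag{13}$$
The middle bound follows from (12). For the last, $T$ is a function of $(\mathcal G,R_{t-1})$ by (5). Under $\mathsf q_t$, the law of $\xi$ given the other coordinates of $\nu_t$ is $\mathsf Q(\xi|T)$. The chain rule and convexity give the bound.

By (13), $\int_1^\infty\mathbb P(\log f>u)\,du=O(V)$. The integral of $1/u$ over $[\sqrt{\log\ell},\frac12\log\ell]$ tends to infinity. We can therefore choose $b$ with $\log b$ in this interval such that $\mathcal B=\{f>b\}$ satisfies $\mathbb P(\mathcal B)\log b=o(V)$. Together with (10) and $b\le\sqrt\ell$, this gives
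$$(\mathbb P(\mathcal B)+b\mathcal L)\log b=o(V).\tag{14}$$
Put $\pi=\mathbb P(\mathcal B|\mathcal F_t)$. We claim that
$$\mathbb E(\mu a_t-\xi\pi)^2=o(V).\tag{15}$$

By (11), $\theta\mathbb E[N|\mathcal F_t]$ differs from $\mu a_t$ by $o(V)$ in mean square. Also $\mathbb E[N|\mathcal F_t]=\mathbb E_{\mathsf Q}[N(p-1)|\mathcal F_t]$. We treat the three terms of
$$p-1=p\mathbf 1_{\mathcal B}+h+g,\qquad h=(p-f)\mathbf 1_{\mathcal B^c},\qquad g=f\mathbf 1_{\mathcal B^c}-1.$$

*First term.* With $r=\xi-\theta N$, we have
$$\theta\mathbb E[N\mathbf 1_{\mathcal B}|\mathcal F_t]=\xi\pi-\mathbb E[r\mathbf 1_{\mathcal B}|\mathcal F_t].$$
Under $\mathsf Q$, $r$ is Gaussian and independent of $(\mathcal G,T)$. The entropy inequality, applied given $(\mathcal G,T)$, yields $\mathbb E[r^2\mathbf 1_{\mathcal B}]\le C(\mathbb P(\mathcal B)+\mathcal L)=o(V)$.

*Second term.* For $j=0,1$, we show that
$$\mathbb E\big(\mathbb E_{\mathsf Q}[N^jh|\mathcal F_t]\big)^2=O(b\mathcal L).\tag{16}$$
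On $\{p\le3b\}$, use $h^2\le6b\,d(p,f)$ and Cauchy–Schwarz. On $\mathcal C=\{p>3b\}\setminus\mathcal B$, we have $0\le h\le p$. Cauchy–Schwarz, the first identity in (13), and $pN^2/4\le p\log p+e^{N^2/4}$ give
$$\big(\mathbb E_{\mathsf Q}[|N|^jp\mathbf 1_{\mathcal C}|\mathcal F_t]\big)^2\le C\,\mathbb E_{\mathsf Q}[\mathbf 1_{\mathcal C}\,p\log p|\mathcal F_t].$$
On $\mathcal C$ we have $p/f\ge3$ and $f\le b$, so $p\log p\le C(\log b)\,d(p,f)$. This proves (16).

*Third term.* By (13), $\mathbb E_{\mathsf Q}g^2=O(bV)$. Moreover,
$$\mathbb E_{\mathsf Q}[g|\mathcal F_t]=-\pi-\mathbb E_{\mathsf Q}[h|\mathcal F_t]$$
has mean square $o(V/\log b)$, by (14) and (16).

Given $\mathcal G$, expand $g$ in orthonormal Hermite polynomials of $T/\sqrt{1+\theta^2}$, with coefficients $g_j$. Put $\varrho=\theta^2/(1+\theta^2)$. The mean square of $\mathbb E_{\mathsf Q}[g|\mathcal F_t]$ is $\sum_j\varrho^j\mathbb Eg_j^2$. Its derivative in $\xi$ is $\theta\mathbb E_{\mathsf Q}[Ng|\mathcal F_t]$, with mean square $\sum_jj\varrho^j\mathbb Eg_j^2$.

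Split the last sum at $j=C\log b$, beyond which $j\varrho^j\le b^{-2}$. It is at most $o(V)+O(V/b)=o(V)$. This proves (15). In particular,
$$\mathbb E[\xi^2\pi^2]=\mu^2V+o(V).\tag{17}$$

**Step 2: The loss per pulse.** Fix $\eta\in(0,1/2)$, and put
$$\tilde\pi=\mathbb E_{\mathsf Q}[f\mathbf 1_{\mathcal B}|\mathcal F_t],\qquad\omega=(1+|\xi|)^{1-\eta}.$$
Jensen's inequality and (13) give $\mathbb E\,d(\pi,\tilde\pi)\le\mathcal L$. We claim that
$$\mathbb E[\xi^2\min(1,\omega\tilde\pi)^2]=o(V).\tag{18}$$
For a small constant $c_0>0$, split $\mathcal B$ into $\mathcal B_1=\mathcal B\cap\{f\ge e^{c_0T^2}\}$ and $\mathcal B_2=\mathcal B\setminus\mathcal B_1$. Split $\tilde\pi=\tilde\pi_1+\tilde\pi_2$ accordingly. It is enough to prove (18) for each part.

Let $\mathsf k(\xi,T)$ be the density of $\mathsf Q_{\xi,T}$ relative to $\mathsf Q_\xi\times\mathsf Q_T$. By Cauchy–Schwarz,
$$\tilde\pi_2^2\le\mathbb P(\mathcal B|\mathcal G)\int\mathsf k^2e^{c_0T^2}d\mathsf Q_T.$$
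The Gaussian integral $\iint\mathsf k^2d\mathsf Q_\xi\,d\mathsf Q_T=1+\theta^2$ converges. For small $c_0$, it still converges with the extra factor $\xi^2\omega^2e^{c_0T^2}$. Hence $\mathbb E[\xi^2\omega^2\tilde\pi_2^2]\le C\mathbb P(\mathcal B)=o(V)$.

For $\tilde\pi_1$, let $\varphi$ be the standard Gaussian density. Given $\mathcal G$, the function $\tilde\pi_1\varphi$ of $\xi$ is a mixture of the densities $\mathcal N(\theta T/(1+\theta^2),1/(1+\theta^2))$. The mixing measure is the true conditional law of $T$ restricted to $\mathcal B_1$. Let $m_j$ be the supremum of this function on $I_j=\{j\le|\xi|<j+1\}$.

For every $x\ge0$,
$$\int_{I_j}\min(1,x/\varphi)^2\varphi\,d\xi\le\frac{8x}{1+j}.$$
For $j\ge1$, this follows by substituting $|d\varphi|=|\xi|\varphi\,d\xi$. For $j=0$, the integrand is at most $x$. Therefore
$$\int\xi^2\min(1,\omega\tilde\pi_1)^2\varphi\,d\xi\le C\sum_j(1+j)^{2-\eta}m_j\le C\,\mathbb E[(1+|T|)^{2-\eta}\mathbf 1_{\mathcal B_1}|\mathcal G].$$
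The last inequality holds for each Gaussian component, and hence for the mixture. Now
$$\mathbb E[(1+|T|)^2\mathbf 1_{\mathcal B_1}]\le C\,\mathbb E[\mathbf 1_{\mathcal B}\log f]=O(V),$$
whereas $\mathbb P(\mathcal B_1)=o(V)$. Hölder's inequality completes the proof of (18).

Let $\mathcal A=\{\pi>\omega\tilde\pi\}$. By (18), its complement contributes $o(V)$ to (17). The lower bound on $d$ gives
$$\mathbb E[\pi(\log\omega-1)_+\mathbf 1_{\mathcal A}]\le\mathcal L.\tag{19}$$
For $|\xi|>e^4$ we have $\log\omega-1\ge\frac14\log|\xi|$. The region $|\xi|\le e^4$ contributes $O(\mathbb P(\mathcal B))$ to $\mathbb E[\xi^2\pi]$. Thus (10) and (19) imply, for each fixed $x>0$,
$$\mathbb E[\xi^2\pi\mathbf 1_{\mathcal A}\mathbf 1\{\xi^2\le x\ell\}]\le C_1xV+o(V),$$
with $C_1$ independent of $x$ and $\eta$.

Apply this with $x=\eta$ and $x=6$, and note that $\mathbb E[\xi^2\mathbf 1\{\xi^2>6\ell\}]=o(V)$. The $\mathcal F_t$-measurable event
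$$\mathcal S=\mathcal A\cap\{\pi\ge\eta,\ \eta\ell\le\xi^2\le6\ell\}$$
then satisfies
$$\mathbb E[\xi^2\pi^2\mathbf 1_{\mathcal S}]\ge(\mu^2-7C_1\eta-o(1))V.\tag{20}$$
By (19), it also satisfies
$$\mathcal L\ge\Big(\frac{1-\eta}2-o(1)\Big)(\log\ell)\,\mathbb E[\pi\mathbf 1_{\mathcal S}].\tag{21}$$
Since $\pi\ge\eta$ on $\mathcal S$, (10) and (21) give $\mathbb P(\mathcal S)=O(V/\ell)$.

**Step 3: The noise that precedes a pulse.** Write $W\approx W'$ if, for every $\epsilon>0$,
$$\mathbb P\big(\mathcal S\cap\{|W-W'|>\epsilon\sqrt\ell\}\big)=o(V/\ell).$$
By Markov's inequality, $W\approx0$ whenever $\mathbb E[|W|^2\mathbf 1_{\mathcal S}]=o(V)$. This covers four cases:

1. $W$ has mean square $o(V)$.
2. $W$ is independent of $\mathcal F_t$ and has bounded mean square.
3. $W$ is $\mathcal F_{t-1}$-measurable and has mean square $O(V)$. Indeed, $\mathcal S\subset\{\xi^2\ge\eta\ell\}$, and $\xi$ is independent of $\mathcal F_{t-1}$.
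4. $W=\langle\psi^{(t)},R_t\rangle$ for a fixed exponentially decaying $\psi$.

For case 4, write $R_t=Z-\mathbb E[Z|\mathcal F_t]+\sum_{j>t}H\Delta_j$. The Gaussian part falls under case 2. The rest is bounded by $C\sum_{j>t}\lambda^{j-t}\|\Delta_j\|$. By (11) and (15), $\|\Delta_j\|\le|\nu_j|/\mu+\varepsilon_j$, where $\frac1n\sum_j\mathbb E\varepsilon_j^2=o(V)$. Cases 2 and 1 apply to these two terms.

Fix $k\ge1$, and put $\boldsymbol\nu=(\nu_t,\dots,\nu_{t-k+1})$ and $\boldsymbol\mu=(\mu_0,\dots,\mu_{k-1})$. We claim that
$$\boldsymbol\nu\approx a_t\boldsymbol\mu.\tag{22}$$
Discard the values $t<k$, which have probability $O(V^2)$. Let $\boldsymbol\Xi=(\Xi_t,\dots,\Xi_{t-k+1})$ and $\Theta=\boldsymbol\Xi^\top\Sigma_t^{-1}\boldsymbol\Xi$. By (5),
$$\mathbf T:=\boldsymbol\Xi^\top\Sigma_t^{-1}R_{t-k}=\Theta\boldsymbol\nu+\mathbf N,\qquad\mathbf N=\boldsymbol\Xi^\top\Sigma_t^{-1}\Big(R_t+\sum_{t-k<j\le t}H\Delta_j\Big).$$
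Cases 1, 3 and 4 give $\mathbf N\approx a_t\boldsymbol\mu$. It remains to show that $\mathbf r:=\boldsymbol\nu-\mathbf N\approx0$.

Let $\mathsf Q'$ keep the law of $\mathcal F_t$ and make $\mathbf N$ an independent $\mathcal N(0,\Theta)$ vector. Under $\mathsf Q'$, $\mathbf r$ is Gaussian and independent of $(\mathcal F_{t-k},\mathbf T)$. Let $f'$ be the density of the true law of $(\mathcal F_{t-k},\mathbf T)$ relative to $\mathsf Q'$. By (12), $\mathbb P(f'>8)=O(V)$.

Consider the following conditional density for $\boldsymbol\nu$:
$$\tilde{\mathsf q}=\prod_{t-k<j\le t}\mathsf q_j\Big(\nu_j\,\Big|\,R_{t-k}-\sum_{t-k<i<j}(\Xi_i\nu_i+H\Delta_i)\Big).$$
Without the terms $H\Delta_i$, the factors are the successive conditional densities of the Gaussian posterior $\mathsf Q'(\boldsymbol\nu|\mathbf T)$. Their residuals are linear functions of $\mathbf r$. The terms $H\Delta_i$ shift the means by $O(\zeta)$, where $\zeta=\sum_{t-k<i<t}\|\Delta_i\|\approx0$. Thus $\tilde{\mathsf q}$ depends on $R_{t-k}$ only through $\mathbf T$, and
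$$\tilde{\mathsf q}\le e^{C\zeta|\mathbf r|}\,\mathsf Q'(\boldsymbol\nu|\mathbf T).\tag{23}$$
Let $\tilde{\mathbb P}$ draw $(\mathcal F_{t-k},\mathbf T)$ from its true law and then draw $\boldsymbol\nu$ from $\tilde{\mathsf q}$. The chain rule and convexity give $D(\mathbb P\|\tilde{\mathbb P})=O(k\mathcal L)=o(V)$ on these variables.

By (15), $\mu a_t\approx\xi\pi$. On $\mathcal S$ we have $\eta^{3/2}\sqrt\ell\le|\xi\pi|\le\sqrt{6\ell}$. Also $|\boldsymbol\nu|\le C\sqrt\ell$ except with probability $O(V^2)$. So, for suitable $c,C$ and any $\epsilon,\epsilon'>0$, the event $\mathcal S\cap\{|\mathbf r|>\epsilon\sqrt\ell\}$ differs by probability $o(V/\ell)$ from
$$\mathcal E=\mathcal S\cap\{\epsilon\sqrt\ell<|\mathbf r|\le C\sqrt\ell,\ \ |\mathbf N|\ge c\sqrt\ell,\ \ \zeta\le\epsilon'\sqrt\ell\}.$$
Use (23) and split according to whether $f'>8$:
$$\tilde{\mathbb P}(\mathcal E)\le V^{-C\epsilon'}\Big[\mathbb P(f'>8)\,\mathsf Q'(|\mathbf r|>\epsilon\sqrt\ell)+8\,\mathbb P(\mathcal S)\,\mathsf Q'(|\mathbf N|\ge c\sqrt\ell)\Big].$$
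Both Gaussian tails are bounded by positive powers of $V$. For small $\epsilon'$, it follows that $\tilde{\mathbb P}(\mathcal E)\le V^{1+c'}$ for some $c'>0$. The entropy inequality applied to $\frac12c'\ell\mathbf 1_{\mathcal E}$ gives
$$\tfrac12c'\ell\,\mathbb P(\mathcal E)\le o(V)+V^{1+c'/2}.$$
This proves (22).

**Step 4: The amplitude limit.** The matched-filter output $U_t=\langle y^{(t)},Y\rangle$ equals
$$U_t=\sum_{j\ge0}\mu_j^\top\nu_{t-j}+\gamma a_t+\langle y^{(t)},H\mathbb E[s|\mathcal F_{t-1}]\rangle+\langle y^{(t)},R_t\rangle.$$
The last two terms fall under cases 3 and 4. Apply (22) to the first $k$ terms of the series. For given $\epsilon$ and large $k$, the remaining Gaussian tail exceeds $\epsilon\sqrt\ell$ with probability $O(V^2)$. Also $|a_t|\le C\sqrt\ell$ on $\mathcal S$, outside probability $o(V/\ell)$. Consequently,
$$U_t\approx\sigma^2a_t,\qquad\xi\approx\mu a_t\approx\mu U_t/\sigma^2.\tag{24}$$

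Under $P_Z$, the vector $(U_1,\dots,U_n)$ is centered Gaussian with variances $\sigma^2$ and covariance at most $C_2\sigma^2I$, where $C_2$ does not depend on $n$. For such a vector, the Gaussian Hölder inequality [13, Theorem 1] states that
$$\mathbb E\prod_jg_j(U_j)\le\prod_j\big(\mathbb E\,g_j(U_j)^{C_2}\big)^{1/C_2}$$
for all nonnegative measurable $g_j$.

Each event $\mathcal E_j=\{U_j^2>2(1+\eta)\sigma^2\ell\}$ has $P_Z$-probability at most $2V^{1+\eta}$. Apply the entropy inequality to $\frac{\eta\ell}{2C_2}\sum_j\mathbf 1_{\mathcal E_j}$ and use (11):
$$\frac{\eta\ell}{2C_2}\,n\,\mathbb P(\mathcal E_t)\le D(P_Y\|P_Z)+\frac{2n}{C_2}V^{1+\eta/2}=o(nV).$$
Together with (24), this shows that $\xi^2\le2(1+2\eta)\mu^2\ell/\sigma^2$ on $\mathcal S$, outside probability $o(V/\ell)$. Since $\xi^2\le6\ell$ throughout $\mathcal S$ and $\pi\le1$, (20) gives
$$(\mu^2-7C_1\eta-o(1))V\le\frac{2(1+2\eta)\mu^2\ell}{\sigma^2}\,\mathbb E[\pi\mathbf 1_{\mathcal S}].$$
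Insert this in (21), let $V\to0$, and then let $\eta\to0$. We obtain
$$\liminf_{V\to0}\frac{\ell\,\mathcal L}{V\log\ell}\ge\frac{\sigma^2}4.$$
By (10), this completes the proof. ∎

## VII. Conclusion and Future Work

Under the assumptions of Section III, we determined the capacity per unit control loss of an LQG system whose controller and receiver have different noisy observations. We also identified exactly when separated policies attain it. When they do not and the leading eigenvalue is simple, we found the second term of the capacity. The slope is then approached only at a logarithmic rate.

These results do not give the capacity at a fixed positive loss. They also leave the second term undetermined when $\gamma=\gamma_-$ or when the leading eigenvalue is multiple. Our pulses have amplitude of order $\sqrt{\log(1/V)}$, so the effect of an amplitude limit is another natural question.

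## Appendix A

### A.1 Proof of Lemma 1

We have $u_t+Kx_t=M^{-1/2}s_t+Ke_t$, and $e_t$ is independent of $s_t$. Completing squares gives, for $k\le n$,
$$\mathbb E\Big[\sum_{t=1}^k(x_t^\top Fx_t+u_t^\top Gu_t)+x_{k+1}^\top\Gamma x_{k+1}\Big]=\operatorname{Tr}(\Gamma\Psi_x)+kJ^{**}+\sum_{t=1}^k\mathbb E|s_t|^2.\tag{25}$$
Taking $k=n$ and using $F\preceq\Gamma$ proves the first assertion.

For the second, choose $L$ such that $A-LF^{1/2}$ is stable, and write
$$x_{t+1}=(A-LF^{1/2})x_t+LF^{1/2}x_t+Bu_t+w_t.$$
Since $J_n=O(1)$ and $G\succ0$, this shows that $\sum_{t\le n+1}\mathbb E|x_t|^2=O(n)$.

Take $k=n-\lfloor\sqrt n\rfloor$. The expected cost after time $k$ is at least $\mathbb E[x_{k+1}^\top\Gamma_{n-k}x_{k+1}]$, where $\Gamma_j$ is the $j$th Riccati iterate started from $F$. Since $\Gamma_j\to\Gamma$, (25) gives $\sum_{t\le k}\mathbb E|s_t|^2\le nV+o(n)$.

Each of the last $n-k$ outputs has second moment $O(n)$ and contains fresh noise $v_t$. Together they carry $O(\sqrt n\log n)$ nats. The earlier outputs are unaffected by the truncation. Fano's inequality and (2) therefore give
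$$nR-o(n)\le\mathcal I(m;z^{k+1})\le\mathcal I(m;Y)+\mathcal I(\chi;Y_1,\dots,Y_{k+1}|m).$$
Condition the last term on the actual states, which are independent of $\chi$. It is then at most
$$\tfrac12\sum_{t\ge1}\mathbb E|\Psi_v^{-1/2}D_r(A-BK)^{t-1}\chi|^2=O(1).\qquad∎$$

### A.2 Proof of Proposition 1

Let $\bar H$ be the part of $H$ that maps inputs at times $t\ge0$ to outputs at times $t\ge1$. Let $\bar\Sigma$ be the covariance of $(Z_t)_{t\ge1}$ given $(\nu^0,Z^0)$. The Schur complement formula gives $\gamma=\|\bar H^\top\bar\Sigma^{-1}\bar H\|$. Hence $\alpha\gamma\le1$ if and only if $\bar\Sigma\succeq\alpha\bar H\bar H^\top$.

Given $(\nu^0,Z^0)$, the estimate $\check x_0$ is known, so $\rho_0$ has conditional covariance $\Upsilon$. For a finitely supported $(y_t)_{t\ge1}$, define
$$p_t=r_t+D_\rho^\top y_t,\qquad r_{t-1}=A_\rho^\top p_t,$$
with $r_t=0$ for large $t$. By (1),
$$\langle y,(\bar\Sigma-\alpha\bar H\bar H^\top)y\rangle=r_0^\top\Upsilon r_0+\sum_{t\ge1}j(r_t,y_t),\tag{26}$$
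where
$$j(r_t,y_t)=p_t^\top(\Psi_\rho-\alpha B_\rho B_\rho^\top)p_t+y_t^\top\Psi_vy_t.$$
Condition (4) says exactly that, for all $(r_t,y_t)$,
$$j(r_t,y_t)\ge r_t^\top Xr_t-r_{t-1}^\top Xr_{t-1}.\tag{27}$$
If it holds with $X\preceq\Upsilon$, summation shows that (26) is nonnegative. Thus $\alpha\le1/\gamma$.

Conversely, let $0\le\alpha<1/\gamma$. Then (26) is at least $c\|y\|^2$. Allow an extra input $\varepsilon_t$ in the recursion, so that $r_{t-1}=A_\rho^\top p_t+\varepsilon_t$, and add $b|\varepsilon_t|^2$ to each summand. Since $A_\rho$ is stable, the modified right side of (26) is at least
$$c\|y\|^2-C\|y\|\|\varepsilon\|+(b-C)\|\varepsilon\|^2.$$
This is nonnegative for large $b$.

Let $S_k(r)$ be the infimum of the modified sum over $k$-step trajectories with $r_k=0$ and $r_0=r$. It is a quadratic form, nonincreasing in $k$, and bounded below by $-r^\top\Upsilon r$. Its limit is therefore $-r^\top Xr$ for some $X\preceq\Upsilon$. Extending a trajectory by one step gives
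$$S_{k+1}\big(A_\rho^\top(r+D_\rho^\top y)\big)\le S_k(r)+j(r,y).$$
Letting $k\to\infty$ yields (27). ∎

## Appendix B

### B.1 Proof of Lemma 3

Let $\Lambda'$ be the compression of $\Lambda_{-\infty}$ to $t\ge0$, so that $\|\Lambda'\|=\gamma_-$. We have
$$\Lambda_0-\Lambda_{-\infty}=H^\top\Sigma^{-1}\Big(\sum_{j\le0}\Xi_j\Xi_j^\top\Big)\Sigma_0^{-1}H.$$
By locality, the $(i,j)$ block of $\Lambda-\Lambda'$ is $O(\lambda^{i+j})$. This difference is compact, so the essential spectrum of $\Lambda$ lies in $[0,\gamma_-]$. Hence $\gamma$ is an isolated eigenvalue. Any eigenvector satisfies
$$\phi=(\gamma I-\Lambda')^{-1}(\Lambda-\Lambda')\phi.$$
The inverse is local, so $\phi$ decays exponentially.

Suppose that $\gamma$ is simple and $\Xi_0^\top y=0$, where $y=\Sigma_0^{-1}H\phi$. Then $\Sigma_{-1}y=H\phi$, so $\langle\phi,\Lambda_{-1}\phi\rangle=\gamma$. By stationarity, $\phi^{(1)}$ also attains (3). Simplicity forces $\phi^{(1)}=\pm\phi$, which is impossible for a nonzero square-summable sequence. ∎

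### B.2 Proof of Proposition 2

Given $\nu^0$, the statistic $Z_1-2Z_0=u_0+w_0+v_1-2v_0$ has variance $6$. A unit impulse in $s_0$ shifts it by $M^{-1/2}$. By Cauchy–Schwarz, $\gamma\ge1/(6M)$.

Stability gives $K>1$ and $L_c>1/2$, and the filter pole $\beta=2(1-L_c)$ lies in $(0,1)$. Suppose $\phi_t=0$ for $t\le0$. By (1), $H\phi$ is also the response of the output to the sensor noise sequence
$$q_t=-\frac{\phi_t-\beta\phi_{t-1}}{KL_c\sqrt M}.$$
This sequence is supported on $t\ge1$ and has norm at most $4\|\phi\|/\sqrt M$. The sensor noises at these times are independent of $\nu^0$ and of all other noises. Therefore
$$\langle\phi,\Lambda_0\phi\rangle\le\frac{16}{M\Psi_q}\|\phi\|^2.\tag{28}$$
Since $\Lambda_{-\infty}\preceq\Lambda_0$ and $\Lambda_{-\infty}$ is shift invariant, $\gamma_-\le16/(M\Psi_q)$. This is less than $\gamma$ when $\Psi_q>96$. An eigenspace of dimension at least two would contain a nonzero $\phi$ with $\phi_0=0$, contradicting (28). Thus $\gamma$ is simple.

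Finally, $C_{\text{no-lb}}(V)$ is the best information rate of a white Gaussian signal added to $-\bar K\check x_t$, over stabilizing gains $\bar K$. The cost formula in [1, Lemma 3] limits the signal variance to $V/M$. Every stabilizing gain exceeds one. Referred to the plant input, the sensor noise alone therefore has spectral density at least
$$\frac{\bar K^2L_c^2\Psi_q}{(1+\beta)^2}\ge\frac{\Psi_q}{16}.$$
Hence $C_{\text{no-lb}}(V)\le8V/(M\Psi_q)$. Theorem 1 gives $\lim_{V\downarrow0}C_{\rm no}(V)/V\ge1/(12M)$, and the claim follows. ∎
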